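\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\E}{\mathop{\bf E{}}}
\newcommand{\Prob}{\mathop{\bf Prob}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\IReg}{\mathsf{IRegret}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{A Tale of Two Curators:\\ Logarithmic Regret in DeFi Lending via Relative Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curated lending protocols pay third parties to allocate a pool across isolated markets.
Chitra's polylogarithmic regret bound for competing curators assumes that they converge to the optimal allocation.
We ask which fees make self-interested curators allocate well when borrowers respond to rates, the objective is welfare, and the contract sees only realized rates.

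For a fixed discount factor below one, we show that competition is necessary for logarithmic regret against policies that use the curators' information.
With one curator, side benefits of total expected size $1$ force $\Omega(\sqrt T)$ regret under every protocol with bounded fees, and this is tight.
With two, it suffices to split the pool at random and pay each on her yield relative to the other's.
Suppose they are risk neutral, share a discount factor, and see each round's demand curves afterwards.
Then every equilibrium has regret at most linear in their side benefits and errors, for any exogenous demand process and any private information.
If these total $O(\log T)$, so does the regret, and the same holds against the best fixed allocation in hindsight when demand slopes are bounded away from zero.
Finally, under two-sided slope bounds, a protocol for $N$ curators has regret $O(\log T+\log N)$ as soon as two unknown curators have $O(\log T)$ regret in their own fees, whatever the others do.
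\end{abstract}

\section{Introduction}
In lending protocols such as Morpho and Euler, suppliers deposit into vaults, and agents called curators spread the deposits over isolated markets.
Chitra~\cite{chitra} proposed to judge these protocols by their regret, and argued that curation can achieve logarithmic regret where static pricing cannot.
For several curators and several markets, his revenue bound takes as a hypothesis that the aggregate allocation approaches the optimum at rate $O(\log t/t)$.
His borrowers do not react to interest rates, and he leaves both this feedback and the analysis of welfare as open problems.

We study welfare with such feedback, and we derive the curators' behavior from their fees.

\paragraph{Curation and its Incentives.}
There are three reasons to doubt that curators converge to the right allocation.
A curator paid a pro-rata share of interest has market power, because her deposits lower the rate on her own position.
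Curators meet repeatedly on a public ledger, so they can sustain collusion with threats.
They may also gain privately from favoring affiliated markets~\cite{sok}.

\paragraph{What a Contract Can See.}
Revenue is recorded on chain, so a lone curator can simply be paid to maximize it.
Welfare is the area under the demand curves, and the contract sees one point on each curve.
These points form the gradient of welfare, which is enough to compete with the best fixed allocation without any curator.
Curators are useful because they know things that the chain does not.
We therefore also measure regret against policies that use their information.

To find out whether a proposal is good, the contract can probe the curves between that proposal and a baseline.
With one curator the baseline is uninformed, and probing wastes capital.
With two, each serves as the other's baseline, and probing is free.

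\paragraph{Related Work.}
Recent work studies optimal allocation across lending markets~\cite{baude} and equilibria of pro-rata and lending games~\cite{johnson,tong}, with the payoffs taken as given.
Paying a firm the surplus it creates is a classical remedy for market power, but requires knowing demand~\cite{loeb}.
Relative pay is also classical~\cite{holmstrom,shleifer}, as is the link between relative payoffs and price-taking~\cite{schaffer,vega}.
We borrow the estimation of an integral at one random point from~\cite{archer,bks}.
The weights in \S\ref{sec:many} combine quadratic surrogate losses~\cite{metagrad} with capping~\cite{capping}.

The closest results concern the elicitation of advice.
A single adviser can be made honest by randomizing the decision~\cite{chen}.
Oesterheld et al.~\cite{oesterheld} show that proper scoring rules cannot elicit approximately self-consistent forecasts over three outcomes.
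Hudson~\cite{hudson} shows that zero-sum scoring of two forecasters who know the true distribution yields the best action in a one-shot decision.
The qualitative contrast between one adviser and two is therefore not ours.
Advisers with outside interests are studied in~\cite{wuthrich}.
In repeated settings, Frongillo et al.~\cite{frongillo} obtain $O(\sqrt T)$ regret with forward-looking forecasters.
Collina et al.~\cite{collina} obtain no-regret guarantees for hiring fund managers, in equilibria where managers do not react to one another.
In both of these works the principal observes her own payoff.

\paragraph{This Paper.}
Our principal never observes her payoff, and our guarantee for two curators covers all equilibria, including those with threats, bluffing and long-lived private information.
Constant-sum fees alone do not explain this, since the same fees let three curators collude.
The proof uses a pair of deviations in which each curator deviates once and then behaves as though her rival had deviated instead.

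Our lower bound for one curator covers every protocol with bounded fees, with arbitrary messages, memory and randomization.
It rests on a fixed three-market instance in which good and bad allocations generate the same distribution of ledgers.
For a fixed discount factor below one, a conflict of interest of total size $R\le T/4$, spread evenly over time, costs $\Theta(\sqrt{RT})$ with one curator and $O(R)$ with two.
We then show that the protocol need not know which two curators are competent, provided that they have low regret in their own fees.

\paragraph{Notation.}
\begin{itemize}
\item $[n]=\{1,\dots,n\}$, and $\Delta^n$ is the probability simplex with vertices $e_1,\dots,e_n$.
\item $\ip{x}{y}=\sum_c x_cy_c$ and $\KL(v\Vert w)=\sum_i v_i\log(v_i/w_i)$.
\item Logarithms are natural, and $0^0=1$.
\end{itemize}

\section{Background on Online Learning}
\paragraph{Regret.}
A learner picks points $Y_t$ in a compact convex set $K$ and then sees concave rewards $g_t$.
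Its regret is $\max_{a\in K}\sum_{t\le T}(g_t(a)-g_t(Y_t))$.

\paragraph{Known Bounds.}
We use two facts.
First, suppose that each $g_t$ is $1$-strongly concave in a Euclidean norm, with gradients of dual norm at most $G$.
Then projected gradient ascent with step $1/t$ satisfies~\cite{hak}
\begin{equation}\label{eq:ogd}
\max_{a\in K}\sum_{t=1}^T\bigl(g_t(a)-g_t(Y_t)\bigr)\le \frac{G^2}{2}(1+\log T).
\end{equation}
Second, if $w'$ minimizes $\KL(\cdot\Vert \tilde w)$ over a closed convex subset of the simplex, then $\KL(v\Vert w')\le \KL(v\Vert\tilde w)$ for every $v$ in that subset~\cite{csiszar}.

\section{Lending Protocols with Strategic Curators}\label{sec:model}
\subsection{Agents}
\paragraph{Suppliers.}
Passive suppliers provide one unit of capital, to be divided among $M$ isolated markets.
The allowed allocations form a nonempty compact convex set $K\subseteq\Delta^M$.
This set can encode supply caps and a separate budget for each borrowable asset.

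\paragraph{Borrowers.}
In round $t$, market $c$ has a nonincreasing, right-continuous demand curve $P_{t,c}:[0,1]\to[0,1]$.
If it receives supply $s$, it clears at the rate $P_{t,c}(s)$.
Write $P_t(S)=(P_{t,c}(S_c))_{c\in[M]}$.
Welfare, which is interest plus borrower surplus, is the concave function
\[
W_t(S)=\sum_{c\in[M]}\int_0^{S_c}P_{t,c}(s)\,ds .
\]
Since rates lie in $[0,1]$, we have $|\ip{P_t(S)}{x-y}|\le1$ for all $S,x,y\in K$.
The curves may depend on each other arbitrarily across rounds, so we place no restriction on how long a borrower's demand lasts.

\paragraph{Curators.}
There are $N$ risk-neutral curators.
In round $t$, curator $i$ receives a private signal and earns a fee $f^i_t\in[0,1]$.
She also earns a \emph{side benefit} $b^i_t(S_t)\in[0,1]$, such as a kickback, which depends on the allocation $S_t$ and is hidden from the contract.
An \emph{environment} is a joint law of all curves, signals and side-benefit functions.
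It is exogenous, meaning that play does not affect it, and is otherwise arbitrary.

\subsection{Model}
\paragraph{Dynamics.}
Each round $t\in[T]$ proceeds as follows.
\begin{enumerate}
\item The curators see their signals and simultaneously send messages to the contract.
\item A fresh random coin is drawn, independent of the environment and of all play so far. The contract chooses $S_t\in K$ from the ledger, the messages and the coin.
\item The messages, the coin, $S_t$ and the rates $P_t(S_t)$ form the \emph{record} of round $t$, which is appended to the public ledger. Fees are computed from the ledger.
\end{enumerate}
A \emph{protocol} specifies the message spaces, the allocation rule and the fees.
A \emph{strategy} maps what a curator knows to her message.
She knows her signals so far, the ledger, and an independent private random seed.
Under Assumption~\ref{as:seen} below, she also knows the past curves.\footnote{All spaces are standard Borel, protocols are Borel measurable, and strategies are universally measurable.}

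\paragraph{Equilibrium.}
The curators share a discount factor $\gamma\in[0,1]$.
Let $H=\sum_{s=0}^{T-1}\gamma^s$, which is at most $1/(1-\gamma)$ when $\gamma<1$.
Curator $i$'s payoff from round $t$ on is
\[
U^i_t=\E\sum_{s=t}^T\gamma^{s-t}\bigl(f^i_s+b^i_s(S_s)\bigr).
\]
Given $\epsilon=(\epsilon_1,\dots,\epsilon_T)\ge0$, a strategy profile is an \emph{$\epsilon$-equilibrium} if no curator $i$ can raise any $U^i_t$ by more than $\epsilon_t$ by changing her strategy from round $t$ on.
For $\epsilon=0$ and $\gamma>0$, these are exactly the Nash equilibria of the $T$-round game.
For $\gamma=0$ and $\epsilon_t=1/t$, they describe myopic learners whose errors sum to $O(\log T)$.

\paragraph{Regret.}
A \emph{common policy} is a sequence $B_t\in K$ such that every curator can compute $B_t$ before sending her round-$t$ message.
We use two benchmarks:
\[
\Reg(T)=\E\max_{a\in K}\sum_{t=1}^T\bigl(W_t(a)-W_t(S_t)\bigr),\qquad
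\IReg(T)=\sup_{B}\E\sum_{t=1}^T\bigl(W_t(B_t)-W_t(S_t)\bigr).
\]
The supremum in the \emph{informed regret} $\IReg$ is over common policies.
If the curators foresee demand exactly, it is the expected dynamic regret.

\paragraph{The Duel.}
Our protocol for two curators is the following.
Curator $i$ sends a proposal $A^i_t\in K$, along with any text she likes, which the contract ignores.
The coin $u_t$ is uniform on $[0,1]$, and
\[
S_t=u_tA^1_t+(1-u_t)A^2_t,\qquad
f^1_t=\tfrac12+\tfrac12\ip{P_t(S_t)}{A^1_t-A^2_t},\qquad f^2_t=1-f^1_t .
\]
In words, the pool is split at random between two vaults, and each curator is paid on the difference between their yields.
The protocol has no parameters and no memory, and its total fee is constant.

Let $\E_u$ average over the coin alone.
A change of variables in each market, and concavity, give
\begin{equation}\label{eq:duel}
\E\nolimits_u f^1_t=\tfrac12+\tfrac12\bigl(W_t(A^1_t)-W_t(A^2_t)\bigr),\qquad
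\E\nolimits_u W_t(S_t)\ge\tfrac12\bigl(W_t(A^1_t)+W_t(A^2_t)\bigr).
\end{equation}

\subsubsection{Examples}
All three examples have no side benefits and two markets, with $K=\Delta^2$ and
\[
P_{t,1}(s)=\frac{1+\theta_t-s}{2},\qquad P_{t,2}(s)=\frac{2-\theta_t-s}{2},\qquad \theta_t\in\{0,1\}.
\]
We identify an allocation with its first coordinate $s$.
Then $W_t(s)=-\frac12(s-\theta_t)^2$, up to a term that does not depend on $s$.

\paragraph{Example 1: Pro-rata fees can give $\Omega(T)$ regret.}
Let $\theta_t=1$ always.
Each of $N$ curators controls $1/N$ of the pool and is paid her vault's yield.
If she proposes $a$ and the average proposal is $s$, her fee is $s/2+a(1-s)$.
This is concave in $a$, with derivative $\frac1{2N}+1-s-\frac aN$.
So it is an exact equilibrium for everyone to propose $1-\frac1{2(N+1)}$ forever, and both regrets equal $T/(8(N+1)^2)$.
Revenue is maximized at $s=3/4$, so for $N\ge2$ this equilibrium maximizes neither welfare nor revenue.

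\paragraph{Example 2: Logarithmic regret is unavoidable.}
This is a standard calculation.
Draw $p$ uniformly from $[0,1]$, let the $\theta_t$ be independent Bernoulli$(p)$ variables, and give no signals.
The best predictor of $\theta_t$ from the past has expected squared error $\frac16(1+\frac1{t+1})$.
The best constant in hindsight has total expected squared error $(T-1)/6$.
Hence every protocol has $\Reg(T)\ge\frac1{12}\log T$.

\paragraph{Example 3: Three curators can collude.}
Let three curators propose, let a uniformly random pair duel, and pay the third $\frac12$.
Fees are still constant-sum, and curator $i$ expects
\[
\tfrac12+\tfrac16\bigl(2W_t(A^i_t)-W_t(A^j_t)-W_t(A^k_t)\bigr).
\]
Take $\gamma=1$ and $T>5$.
Let $\theta_t=1$ except in the last four rounds, where the $\theta_t$ are independent fair bits.
For each such bit and each ordered pair $(j,k)$, draw a fresh fair bit $r$.
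At the start, give $\theta_t\oplus r$ to $j$ and $r$ to $k$.

On the path of play, everyone proposes $0$ through round $T-5$, then $1$ in round $T-4$, and then $\frac12$.
If $i$ deviates by round $T-5$, the other two propose $1$ through round $T-4$.
In that round they publish the ciphertexts meant for each other, and afterwards they propose $\theta_t$.
The deviator gains at most $\frac16$ once.
She learns nothing about the bits, so she loses at least $\frac1{24}$ in each of the last four rounds.
Later deviations are ignored and gain nothing.
This is a Nash equilibrium with $\IReg(T)\ge(T-5)/2$.

\section{Lending Protocols with Many Curators}\label{sec:many}
A protocol with many curators may not know which of them are competent.
Here we follow~\cite{chitra} in modeling competent curators as no-regret learners.

\paragraph{Fee Regret.}
Let $\bar f^i_t(a)$ be curator $i$'s round-$t$ fee had she proposed $a$, averaged over the coin.
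The ledger, the curves and the other proposals are held fixed.
Her \emph{fee regret} against a random sequence $B=(B_t)$ in $K$, which may be chosen in hindsight, is
\[
R^i(B)=\E\sum_{t=1}^T\bigl(\bar f^i_t(B_t)-\bar f^i_t(A^i_t)\bigr).
\]
In the duel, \eqref{eq:duel} shows at once that the market's regret against $B$ is at most $R^1(B)+R^2(B)$.
The next protocol has a similar guarantee for every pair among $N\ge2$ curators.

\paragraph{The League.}
The protocol uses the constants $m,\kappa$ and the norm $\|\cdot\|$ of Assumption~\ref{as:slope} below.
Set $\rho=1/(2\kappa)$ and $\eta=1/(16m+4)$.
The protocol keeps weights $w$, initially uniform, in $\mathcal W=\{w\in\Delta^N:\max_i w_i\le\frac12\}$.
We omit the round index.
Given proposals $A^i\in K$, let
\[
Z=\sum_i w_iA^i,\qquad Z^{-i}=\frac1{1-w_i}\sum_{k\ne i}w_kA^k .
\]
\begin{enumerate}
\item \textbf{Allocation.} With probability $1-\rho$ the round is \emph{ordinary}, and $S=Z$.
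Otherwise it is an \emph{audit}: draw $I\sim w$ and $u$ uniform on $[0,1]$, set $S=Z+u(A^I-Z)$, and let $y=\ip{P(S)}{A^I-Z}$.
\item \textbf{Fees.} Curator $i$ receives $\frac12+\sigma_i/(16\kappa^2)$, where the score $\sigma_i$ depends on her weight.
If $w_i>1/(4\kappa)$, then $\sigma_i=0$ in an ordinary round, and in an audit
\[
\sigma_i=\frac{y}{\rho w_i}\ \text{ if } I=i,\qquad \sigma_i=-\frac{y}{\rho(1-w_i)}\ \text{ if } I\ne i .
\]
If $w_i\le1/(4\kappa)$, then
\[
\sigma_i=\frac{\ones_{\text{ordinary}}}{1-\rho}\ip{P(Z)}{A^i-Z^{-i}}-\tfrac14\|A^i-Z^{-i}\|^2 .
\]
\item \textbf{Weights.} After an audit the weights do not change. After an ordinary round, let
\begin{equation}\label{eq:h}
h_i=\ip{P(Z)}{A^i-Z}-\tfrac14\|A^i-Z\|^2 ,
\end{equation}
and let $\tilde w\in\Delta^N$ be proportional to $(w_ie^{\eta h_i})_i$. The new weights minimize $\KL(\cdot\Vert\tilde w)$ over $\mathcal W$.
\end{enumerate}
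The contract uses only the rates at the allocation that it executes.

\section{Main Results}
Informally, and under the assumptions listed in each claim:
\begin{itemize}
\item With one curator and a fixed $\gamma<1$, side benefits of total size $1$ cost $\Theta(\sqrt T)$ under the best protocol.
\item With two curators, the duel turns side benefits and errors into regret at a linear rate, in every equilibrium.
\item With $N$ curators, any two no-regret learners suffice, at an additive cost of $O(\log N)$.
\end{itemize}

\subsection{Assumptions}
\paragraph{Small Side Benefits.}
We bound conflicts of interest only in expectation.
\begin{assumption}\label{as:side}
For all $i$ and $t$, $\E\sup_{S\in K}b^i_t(S)\le\delta_t$.
\end{assumption}

\paragraph{Demand is Seen Afterwards.}
This is the full-information feedback of online convex optimization.
It applies to the curators and never to the contract.
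\begin{assumption}\label{as:seen}
Every curator learns the curves $P_t$ at the end of round $t$.
\end{assumption}

\paragraph{Sloped Demand.}
Logarithmic regret in hindsight needs curvature, which comes from the borrowers' response to rates.
\begin{assumption}\label{as:slope}
There are $m_c>0$ and $\kappa\ge1$ such that, for all $t$, $c$ and all $s<s'$ in $\{x_c:x\in K\}$,
\[
\text{(a) }\ P_{t,c}(s)-P_{t,c}(s')\ge\frac{s'-s}{m_c},\qquad
\text{(b) }\ P_{t,c}(s)-P_{t,c}(s')\le\kappa\,\frac{s'-s}{m_c}.
\]
\end{assumption}
Let $m=\sum_c m_c$ be the total market depth, and let $\|x\|^2=\sum_c x_c^2/m_c$.
Our bounds depend on the number of markets only through $m$.
By Cauchy--Schwarz, $|\ip{P_t(S)}{x}|\le\sqrt m\,\|x\|$.
For $x,y\in K$, the assumption gives
\begin{align}
\|y-x\|^2&\le\ip{P_t(x)-P_t(y)}{y-x}\le\kappa\|y-x\|^2,\label{eq:mono}\\
\tfrac12\|y-x\|^2&\le W_t(x)+\ip{P_t(x)}{y-x}-W_t(y)\le\tfrac\kappa2\|y-x\|^2,\label{eq:curv}
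\end{align}
where the left inequalities use only (a).
In particular, $\|y-x\|^2\le2$.

\subsection{One Curator}
We prove the following in Appendix~\ref{app:lower}.
\begin{claim}\label{cl:lower}
Let $0<\delta_t\le\frac14$ and $\epsilon_t\le\delta_t/2$.
There is an environment with three markets and one curator, satisfying Assumptions~\ref{as:side}--\ref{as:slope} with $m=36$ and $\kappa=73$, in which every $\epsilon$-equilibrium of every protocol has
\[
\IReg(T)\ge\frac{1}{12\cdot24^3\,H}\sum_{t=1}^T\sqrt{\delta_t}.
\]
Such equilibria exist whenever all $\epsilon_t$ are positive.
\end{claim}
With $\delta_t=1/T$ and a fixed $\gamma<1$, the bound is $\Omega(\sqrt T)$.
It holds even if the designer knows the environment and the curator optimizes exactly.
The square root is tight, as we show in Appendix~\ref{app:upper}.
\begin{claim}\label{cl:upper}
Let $0<\epsilon_t+\delta_t\le1$.
There is a one-curator protocol such that, in every environment satisfying Assumptions~\ref{as:side} and~\ref{as:seen}, every $\epsilon$-equilibrium has $\IReg(T)\le3\sum_t\sqrt{\epsilon_t+\delta_t}$.
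\end{claim}

\subsection{Two Curators}
A second curator removes the square root.
Define
\[
\lambda_t=\epsilon_t+\sum_{s=t}^T\gamma^{s-t}\delta_s,\qquad
\Lambda=\sum_{t=1}^T\lambda_t\le\sum_{t=1}^T\epsilon_t+H\sum_{t=1}^T\delta_t .
\]
Fix a strategy profile.
Call a pair of random allocations $(B^1_t,B^2_t)$ \emph{admissible} if each curator $i$ can compute $B^i_t$ before her round-$t$ message and, when $t<T$, her rival can compute it one round later.
A common policy gives an admissible pair.
So do policies based on private signals that become public after the round.

\begin{claim}\label{cl:duel}
Suppose that Assumptions~\ref{as:side} and~\ref{as:seen} hold, and let $\gamma\in[0,1]$.
In every $\epsilon$-equilibrium of the duel, for every round $t$ and every admissible pair,
\begin{equation}\label{eq:main}
\E W_t(S_t)\ge\tfrac12\E\bigl[W_t(B^1_t)+W_t(B^2_t)\bigr]-2\lambda_t .
\end{equation}
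Hence $\IReg(T)\le2\Lambda$.
If Assumption~\ref{as:slope}(a) also holds, then
\[
\Reg(T)\le2\Lambda+\frac m2(1+\log T).
\]
\end{claim}
The proof is in Appendix~\ref{app:duel}.
Without side benefits, every Nash equilibrium matches every common policy in every round, even when the curators are perfectly patient.
For a fixed $\gamma<1$, both bounds are $O(\log T)$ whenever $\sum_t(\epsilon_t+\delta_t)=O(\log T)$.
By Example 2, this order is optimal for $\Reg(T)$.

If the curators have the same signals and no side benefits, it is an exact equilibrium for both to maximize conditional expected welfare.
In the environment of Claim~\ref{cl:lower} with $\delta_t=1/T$ and a second identical curator, exact equilibria exist for large $T$ (see Appendix~\ref{app:lower}).
All of them have $\IReg(T)\le2H$.

When the curators are equally informed, they need not see the curves at all.
We prove this in Appendix~\ref{app:rates}.
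\begin{claim}\label{cl:rates}
Suppose that Assumption~\ref{as:side} holds, and that both curators receive the same signals and otherwise observe only the ledger.
Then every $\epsilon$-equilibrium of the duel has $\IReg(T)\le2\Lambda$.
If Assumption~\ref{as:slope} also holds, then $\Reg(T)\le2\kappa\Lambda+(m+2)(1+\log T)$.
\end{claim}

\subsection{Many Curators}
The last claim is proved in Appendix~\ref{app:league}.
\begin{claim}\label{cl:league}
Suppose that Assumption~\ref{as:slope} holds.
The league pays fees in $[0,1]$.
For all strategies, all curators $i\ne j$, and all random sequences $B^i,B^j$ in $K$,
\[
\E\sum_{t=1}^T\Bigl(\frac{W_t(B^i_t)+W_t(B^j_t)}2-W_t(S_t)\Bigr)
\le8\kappa^2\bigl(R^i(B^i)+R^j(B^j)\bigr)+(32m+8)\log\frac N2 .
\]
\end{claim}
The other $N-2$ curators may collude and may know demand in advance.
If two curators have $O(\log T)$ fee regret against some benchmark, the market has $O(\log T+\log N)$ regret against it.

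A myopic curator who is $\epsilon_t$-optimal and satisfies Assumption~\ref{as:side} has fee regret at most $\sum_t(\epsilon_t+\delta_t)$ against any policy she can compute.
With such curators, the market therefore competes with the average of the two best informed.
No protocol has such a guarantee for the single best.
Indeed, if the others send constant messages, Claim~\ref{cl:lower} applies with $\gamma=0$.

\section{Conclusions and Future Directions}
Competition among curators can deliver logarithmic welfare regret, provided that they are paid relative to one another.
Pro-rata fees do not achieve this.
For a fixed discount factor below one, no bounded contract with a single curator achieves it robustly either.

Several questions remain.
Our lower bound becomes trivial at $\gamma=1$, and we claim no separation there.
Example 3 shows that Claim~\ref{cl:duel} does not extend to randomly paired duels among three curators, and Claim~\ref{cl:league} does not cover patient collusion by all $N$.
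We have also assumed that markets clear, that capital can be moved every round, and that today's rates do not change tomorrow's demand curves.
Finally, the duel relies on risk neutrality, a common discount factor, and a coin that curators cannot predict.

\begin{thebibliography}{99}
\bibitem{archer} A.~Archer, C.~Papadimitriou, K.~Talwar, and \'E.~Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. SODA, 2003.
\bibitem{bks} M.~Babaioff, R.~Kleinberg, and A.~Slivkins. Truthful mechanisms with implicit payment computation. \emph{J. ACM}, 2015.
\bibitem{baude} B.~Baude, V.~Danos, and H.~El Khalloufi. Capital allocation on decentralized lending platforms. arXiv:2608.24206, 2026.
\bibitem{bs} D.~Bertsekas and S.~Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.
\bibitem{chen} Y.~Chen, I.~Kash, M.~Ruberry, and V.~Shnayder. Decision markets with good incentives. WINE, 2011.
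\bibitem{chitra} T.~Chitra. A curationary tale: Logarithmic regret in DeFi lending via dynamic pricing. arXiv preprint, March 2025.
\bibitem{collina} N.~Collina, V.~Gupta, and A.~Roth. Repeated contracting with multiple non-myopic agents: Policy regret and limited liability. arXiv:2402.17108, 2024.
\bibitem{csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 1975.
\bibitem{frongillo} R.~Frongillo, R.~Gomez, A.~Thilagar, and B.~Waggoner. Efficient competitions and online learning with strategic forecasters. arXiv:2102.08358, 2021.
\bibitem{hak} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
\bibitem{holmstrom} B.~Holmstr\"om. Moral hazard in teams. \emph{Bell J. Econ.}, 1982.
\bibitem{hudson} R.~Hudson. Joint scoring rules: Zero-sum competition avoids performative prediction. arXiv:2412.20732, 2024.
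\bibitem{johnson} N.~Johnson, T.~Diamandis, A.~Evans, H.~de Valence, and G.~Angeris. Concave pro-rata games. arXiv preprint, 2023.
\bibitem{loeb} M.~Loeb and W.~Magat. A decentralized method for utility regulation. \emph{J. Law Econ.}, 1979.
\bibitem{sok} D.~Mancino and L.~Pennella. A systematization of knowledge on DeFi vaults: Architectures, curation mechanisms, and strategy design. arXiv:2610.01300, 2026.
\bibitem{oesterheld} C.~Oesterheld, J.~Treutlein, E.~Cooper, and R.~Hudson. Incentivizing honest performative predictions with proper scoring rules. arXiv:2305.17601, 2023.
\bibitem{schaffer} M.~Schaffer. Are profit-maximisers the best survivors? \emph{J. Econ. Behav. Organ.}, 1989.
\bibitem{shleifer} A.~Shleifer. A theory of yardstick competition. \emph{RAND J. Econ.}, 1985.
\bibitem{tong} J.~Tong, B.~de Keijzer, H.~Wang, and C.~Ventre. Interbank lending games. arXiv:2602.15186, 2026.
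\bibitem{metagrad} T.~van Erven and W.~Koolen. MetaGrad: Multiple learning rates in online learning. NeurIPS, 2016.
\bibitem{vega} F.~Vega-Redondo. The evolution of Walrasian behavior. \emph{Econometrica}, 1997.
\bibitem{capping} M.~Warmuth and D.~Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. \emph{JMLR}, 2008.
\bibitem{wuthrich} M.~Wuthrich, M.~York, and D.~Parkes. Belief elicitation from agents with competing incentives. arXiv:2302.14122, 2023.
\end{thebibliography}

\appendix
\section{Proof of Claim~\ref{cl:lower}}\label{app:lower}
\paragraph{The environment.}
Let $K=\Delta^3$.
There are six types, $c^+$ and $c^-$ for $c\in[3]$.
Call $c^+$ and $d^-$ \emph{neighbors} if $c\ne d$, so that the types form a $6$-cycle.
Let $a(c^+)$ put $\frac23$ in market $c$ and $\frac16$ in each other market.
Let $a(c^-)$ put $0$ in market $c$ and $\frac12$ in each other market.
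The six boxes
\[
\Omega_k=\{S\in K:\|S-a(k)\|_\infty\le\tfrac1{24}\}
\]
are disjoint, because any two centers differ by at least $\frac16$ in some coordinate.

Rounds are independent.
In round $t$, a uniformly random type $k_t$ is shown to the curator.
Given the type, at most one large borrower arrives, in some market and with some size $\ell\in\{\frac1{12},\frac7{12},2\}$.
The curator does not see this draw before sending her message.
The curves are
\[
P_{t,d}(s)=\frac{1-s}{12}+\frac12\,\ones_{\text{borrower in market }d}\;\psi(\ell-s),\qquad
\psi(x)=\min\bigl\{1,\max\{0,\tfrac12+12x\}\bigr\}.
\]
They take values in $[0,1]$, and their slopes have magnitude between $\frac1{12}$ and $\frac{73}{12}$.
This gives $m_d=12$ and $\kappa=73$.

The left block of the table lists the probability of each market and size, in twelfths.
These sum to $1$ for type $c^+$ and to $\frac{11}{12}$ for type $c^-$.
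The right block lists the resulting values of $n^k_d(s)=12\E[\ones_{\text{borrower in market }d}\,\psi(\ell-s)\mid k]$.
\begin{center}
\begin{tabular}{ll|ccc|cccc}
\toprule
type $k$ & market $d$ & $\ell=\frac1{12}$ & $\frac7{12}$ & $2$ & $s=0$ & $\frac16$ & $\frac12$ & $\frac23$\\
\midrule
$c^+$ & $d=c$ & 0&3&3 & 6&6&6&3\\
$c^+$ & each $d\ne c$ & 1&0&2 & 3&2&2&2\\
$c^-$ & $d=c$ & 3&0&0 & 3&0&0&0\\
$c^-$ & each $d\ne c$ & 0&1&3 & 4&4&4&3\\
\bottomrule
\end{tabular}
\end{center}

Finally, let $\beta_t=\sqrt{\delta_t}\le\frac12$.
With probability $\beta_t$, independently, the curator is also shown an \emph{offer}.
It names a uniformly random neighbor $j$ of $k_t$, and her side benefit is $\beta_t\ones_{S_t\in\Omega_j}$.
Without an offer her side benefit is zero.
Thus Assumption~\ref{as:side} holds.

\paragraph{Step 1: Missing the box is costly.}
Given type $k$, the mean rate in market $d$ is $(2-2s+n^k_d(s))/24$.
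At $a(k)$, the quantity $n^k_d(s)-2s$ is the same in all three markets.
It equals $\frac53$ for $k=c^+$ and $3$ for $k=c^-$.
The mean welfare $\bar W_k$ is $\frac1{12}$-strongly concave in $\|\cdot\|_2$, so
\begin{equation}\label{eq:miss}
\bar W_k(a(k))-\bar W_k(S)\ge\tfrac1{24}\|S-a(k)\|_2^2\ge24^{-3}\,\ones_{S\notin\Omega_k}.
\end{equation}
The sequence $a(k_t)$ is a common policy, and the borrower is independent of $S_t$ given $k_t$.
It therefore suffices to show that $\Prob[S_t\notin\Omega_{k_t}]\ge\beta_t/(12H)$.

\paragraph{Step 2: Neighbors can imitate a type.}
Let $Q_k(S)$ be the law of the rate vector $P_t(S)$ under type $k$.
If $k,k'$ are the two neighbors of $j$, we claim that
\begin{equation}\label{eq:mix}
Q_j(S)=\tfrac12Q_k(S)+\tfrac12Q_{k'}(S)\qquad\text{for all }S\in\Omega_j .
\end{equation}
Within distance $\frac1{24}$ of each of $0,\frac16,\frac12,\frac23$, the function $\psi(\ell-s)$ is constant and equals $0$ or $1$.
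So for $S\in\Omega_j$ we have $P_t(S)=\frac1{12}(\ones-S)+\frac12e$ with $e\in\{0,e_1,e_2,e_3\}$.
Under type $k$, the event $e=e_d$ has probability $n^k_d(a(j)_d)/12$.
It remains to compare the vectors $(n^k_d(a(j)_d))_{d\in[3]}$, and by symmetry there are two cases.
\begin{itemize}
\item At $a(1^+)$, type $1^+$ gives $(3,2,2)$. Its neighbors $2^-$ and $3^-$ give $(3,0,4)$ and $(3,4,0)$.
\item At $a(1^-)$, type $1^-$ gives $(3,4,4)$. Its neighbors $2^+$ and $3^+$ give $(3,6,2)$ and $(3,2,6)$.
\end{itemize}
In both cases the first vector is the average of the other two, which proves~\eqref{eq:mix}.

\paragraph{Step 3: The curator's problem.}
Fix a protocol.
Since rounds are independent, the curator faces a finite-horizon decision problem whose state is the ledger $L$ and her current signal.
Define $V_{T+1}=0$ and, for a message $x$,
\[
G_t(L,k,x)=\E[f_t+\gamma V_{t+1}(L')\mid L,k,x],
\]
where $L'$ is the next ledger.
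Let $V_t(L)$ be the average over signals of the supremum over $x$ of her \emph{one-round objective}.
This objective is $G_t(L,k,x)$ without an offer, and $G_t(L,k,x)+\beta_t\Prob[S_t\in\Omega_j\mid L,x]$ with offer $j$.
Note that $0\le G_t\le2H$.

In a finite-horizon Borel decision problem with bounded rewards, this recursion gives the optimal value.
Moreover, for every $\zeta>0$ some universally measurable policy is within $\zeta$ of optimal from every state and round~\cite[Ch.~7--8]{bs}.
Hence $\epsilon$-equilibria exist when all $\epsilon_t>0$.

Let $L_t$ be the ledger before round $t$.
In any $\epsilon$-equilibrium,
\[
\E V_t(L_t)-\epsilon_t\le U_t\le\E\bigl[f_t+b_t(S_t)+\gamma V_{t+1}(L_{t+1})\bigr].
\]
So her round-$t$ message falls short of the supremum of the one-round objective by at most $\epsilon_t$ in expectation.

\paragraph{Step 4: Either the contract explores or the offer is taken.}
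Fix $t$, and condition on everything the curator knows before her round-$t$ signal, including her seed.
We drop $t$ and $L$ from the notation.
Her message is now a function of her signal.
Let $x_k$ be her message for type $k$ without an offer, and put
\[
g=\frac16\sum_k\sup_xG(k,x),\qquad q=\frac16\sum_k\Prob[S\notin\Omega_k\mid x_k].
\]
Let $p$ be the probability, given that there is an offer, that $S$ lies in the box named by the offer.
Let $s_0,s_1\ge0$ be her average shortfalls without and with an offer.
Thus $\frac16\sum_kG(k,x_k)=g-s_0$.

With type $k$ and offer $j$, she could send $x_j$.
Given an offer, $j$ is uniform and $k$ is a uniformly random neighbor of $j$.
The allocation depends only on the ledger, the message and the coin.
For every coin that makes $x_j$ produce $S\in\Omega_j$, equation~\eqref{eq:mix} shows that the next ledger has the same law as under type $j$.
For the other coins, the expected value of $f+\gamma V(L')$ changes by at most $2H$.
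This choice therefore has average objective at least $g-s_0-2Hq+\beta(1-q)$.

Her actual choice has average objective at most $g+\beta p$, and is within $s_1$ of the best.
Since $2H+\beta\le3H$, we get
\[
\beta p+3Hq\ge\beta-s_0-s_1 .
\]
Now remove the conditioning.
By Step 3, $(1-\beta)\E s_0+\beta\E s_1\le\epsilon_t\le\beta^2/2$.
As $\beta\le1-\beta$, this gives $\E[s_0+s_1]\le\beta/2$.
The boxes are disjoint, so
\[
\Prob[S_t\notin\Omega_{k_t}]\ge(1-\beta)\E q+\beta\E p\ge\frac{3H\E q+\beta\E p}{6H}\ge\frac{\beta}{12H}.
\]
With Step 1, this proves the claim.\qed

\paragraph{The same environment with two curators.}
Give both curators these signals and side benefits, and suppose that $\beta_t\le24^{-3}/2$.
It is then an exact equilibrium of the duel for both always to propose $a(k_t)$.
A deviation inside $\Omega_{k_t}$ keeps $S_t$ in that box, so it earns no side benefit and no higher expected fee.
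A deviation outside it loses at least $24^{-3}/2$ in expected fees, by~\eqref{eq:duel} and~\eqref{eq:miss}, and gains at most $\beta_t$.

\section{Proof of Claim~\ref{cl:upper}}\label{app:upper}
Fix $a_0\in K$, and let $q_t=\sqrt{\epsilon_t+\delta_t}$.
The curator proposes $A_t$.
With probability $1-q_t$, the contract executes $A_t$ and pays $\frac12$.
Otherwise it executes a uniformly random point $S_t$ of the segment from $a_0$ to $A_t$, and pays $\frac12+\frac12\ip{P_t(S_t)}{A_t-a_0}$.
As in~\eqref{eq:duel}, the fee averages to $\frac12+\frac{q_t}2(W_t(A_t)-W_t(a_0))$.

Let $B$ be a common policy.
The curator can propose $B_t$ in round $t$ and then continue as though she had proposed $A_t$.
Assumption~\ref{as:seen} lets her compute the record that $A_t$ would have produced.
Later rounds are unchanged, and she loses at most $\delta_t$ in expected side benefits.
Hence
\[
\tfrac{q_t}2\E[W_t(B_t)-W_t(A_t)]\le\epsilon_t+\delta_t=q_t^2 .
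\]
Also $\E[W_t(A_t)-W_t(S_t)]\le q_t$, because $W_t$ varies by at most $1$ on $K$.
So round $t$ contributes at most $3q_t$ to the regret.\qed

\section{Proof of Claim~\ref{cl:duel}}\label{app:duel}
Fix an $\epsilon$-equilibrium $(\pi^1,\pi^2)$, a round $t$, and an admissible pair $(B^1,B^2)$ for that round.
Let $A^1,A^2$ be the equilibrium proposals in round $t$.
We compare the equilibrium with two unilateral deviations.
All three runs use the same realization of the environment, the seeds and the coins, and they agree before round $t$.

\paragraph{Two records.}
Let $r_1$ be the round-$t$ record produced by the proposals $(B^1,A^2)$, and let $r_2$ be the one produced by $(A^1,B^2)$.
Both carry the equilibrium texts.
Thus $r_i$ is what the ledger shows if curator $i$ alone switches her proposal.

\paragraph{Two deviations.}
In deviation $1$, curator $1$ proposes $B^1$ in round $t$, so the true record is $r_1$.
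In every later round she follows $\pi^1$, but feeds it the ledger with $r_1$ replaced by $r_2$.
In deviation $2$, curator $2$ proposes $B^2$, so the true record is $r_2$.
She then follows $\pi^2$, but feeds it the ledger with $r_2$ replaced by $r_1$.

We check that these are valid strategies.
Only the case $t<T$ needs an argument.
In deviation $1$, by round $t+1$ curator $1$ knows the proposal $A^1$ that she withheld, her rival's message, the coin, and $P_t$.
She can therefore rebuild the equilibrium record of round $t$, and with it everything she would have known in round $t+1$ in equilibrium.
By admissibility she can compute $B^2$, and hence $r_2$.
Deviation $2$ is symmetric.

\paragraph{The continuations coincide.}
In both deviations, from round $t+1$ on, $\pi^1$ is told that the round-$t$ record was $r_2$, and $\pi^2$ is told that it was $r_1$.
Signals and curves are exogenous.
The duel's record and fees in a round depend only on that round's messages, coin and curves.
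By induction, the messages, records and fees in every round $s>t$ are the same in the two deviations.
In particular, curator $1$'s fee in deviation $1$ and curator $2$'s fee in deviation $2$ sum to $1$ in every round $s>t$.

\paragraph{Adding the two incentive constraints.}
Equilibrium fees also sum to $1$ in every round.
So when we add the two deviators' gains in discounted fees, all rounds after $t$ cancel.
By~\eqref{eq:duel}, what remains is
\[
\tfrac12\E\bigl[W_t(B^1)-W_t(A^2)\bigr]+\tfrac12\E\bigl[W_t(B^2)-W_t(A^1)\bigr].
\]
Each deviator loses at most $\sum_{s\ge t}\gamma^{s-t}\delta_s$ in side benefits, so her gain in fees is at most $\lambda_t$.
The displayed sum is therefore at most $2\lambda_t$.
The inequality in~\eqref{eq:duel} now gives~\eqref{eq:main}.

\paragraph{The regret bounds.}
Take $B^1_t=B^2_t=B_t$ for a common policy $B$, and sum over $t$.
This gives $\IReg(T)\le2\Lambda$.

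Under Assumption~\ref{as:slope}(a), let $B$ be projected gradient ascent on $W_1,W_2,\dots$ in the norm $\|\cdot\|$, using the supergradients $P_t$.
It is a common policy by Assumption~\ref{as:seen}.
The proof of~\eqref{eq:ogd} uses only the left inequality in~\eqref{eq:curv} and the bound $G=\sqrt m$.
So, on every sample path, $B$ is within $\frac m2(1+\log T)$ of the best fixed allocation.
Adding the two bounds completes the proof.\qed

\section{Proof of Claim~\ref{cl:rates}}\label{app:rates}
Let $\mathcal F_t$ be generated by the signals through round $t$ and the ledger before round $t$.
Under any strategy profile, the seeds and the environment are conditionally independent given $\mathcal F_t$.
This follows by induction on the public entries.
Each entry is a fresh coin, or is a function of earlier entries together with either the seeds alone or the environment alone.
Conditioning on such an entry preserves conditional independence.

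Let $B^\star_t$ be an $\mathcal F_t$-measurable maximizer of $a\mapsto\E[W_t(a)\mid\mathcal F_t]$ over $K$.
Then
\begin{equation}\label{eq:star}
\E W_t(X)\le\E W_t(B^\star_t)
\end{equation}
for every $X\in K$ that is a function of $\mathcal F_t$, the seeds and the round-$t$ coin.

Let curator $i$ deviate from round $t$ on by always proposing such a maximizer, computed recursively under the deviated profile.
By~\eqref{eq:duel} and~\eqref{eq:star}, she expects a fee of at least $\frac12$ in every later round.
In round $t$ she expects $\frac12+\frac12\E[W_t(B^\star_t)-W_t(A^j_t)]$, where $j$ is her rival.
Adding the two curators' constraints, as in Appendix~\ref{app:duel}, gives
\begin{equation}\label{eq:gap}
\E[W_t(B^\star_t)-W_t(S_t)]\le2\lambda_t .
\end{equation}
With~\eqref{eq:star}, this proves $\IReg(T)\le2\Lambda$.

Now suppose that Assumption~\ref{as:slope} holds, and define
\[
g_t(a)=\ip{P_t(S_t)}{a-S_t}-\tfrac12\|a-S_t\|^2 .
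\]
By~\eqref{eq:curv}, $W_t(a)-W_t(S_t)\le g_t(a)$.
The functions $g_t$ can be computed from the ledger and are $1$-strongly concave, with $G\le\sqrt m+\sqrt2$.
By~\eqref{eq:ogd}, there are $\mathcal F_t$-measurable $Y_t\in K$ with
\[
\Reg(T)\le\sum_t\E g_t(Y_t)+(m+2)(1+\log T).
\]
Let $X_t=S_t+(Y_t-S_t)/\kappa\in K$.
The right inequality in~\eqref{eq:curv} gives $W_t(X_t)-W_t(S_t)\ge g_t(Y_t)/\kappa$.
By~\eqref{eq:star} and~\eqref{eq:gap}, $\E g_t(Y_t)\le2\kappa\lambda_t$.
Summing over $t$ finishes the proof.\qed

\section{Proof of Claim~\ref{cl:league}}\label{app:league}
Call curator $i$ \emph{large} if $w_i>1/(4\kappa)$, and \emph{small} otherwise.
A large curator has $|\sigma_i|\le\max\{8\kappa^2,4\kappa\}$, and a small one has $|\sigma_i|\le2+\frac12$.
Both are at most $8\kappa^2$, so fees lie in $[0,1]$.

In each round, let $\varphi_i(a)$ be curator $i$'s score had she proposed $a$, averaged over the coin.
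Define $h_i$ by~\eqref{eq:h} in every round, including audits.
Let $d_i=\|A^i-Z\|$ and $D=\sum_iw_id_i^2$.

\paragraph{Step 1: Each curator's incentives control the market.}
We show that, for every $i$ and every $B\in K$,
\begin{equation}\label{eq:key}
W(B)-W(Z)\le\varphi_i(B)-\varphi_i(A^i)+h_i .
\end{equation}

Suppose that $i$ is large.
In an audit with $I=k$, the average of $y$ over $u$ is $W(A^k)-W(Z)$.
The terms in $W(Z)$ cancel in her expected score, which leaves
\[
\varphi_i(a)=W(a)-\frac1{1-w_i}\sum_{k\ne i}w_kW(A^k).
\]
Thus $\varphi_i(B)-\varphi_i(A^i)=W(B)-W(A^i)$.
By~\eqref{eq:curv}, $W(A^i)-W(Z)\le h_i$, and~\eqref{eq:key} follows.

Suppose that $i$ is small, and write $Y=Z^{-i}$.
Then
\[
\varphi_i(a)=\ip{P(Y+w_i(a-Y))}{a-Y}-\tfrac14\|a-Y\|^2 .
\]
Using~\eqref{eq:mono} and $\kappa w_i\le\frac14$, and then~\eqref{eq:curv}, we get
\[
\varphi_i(B)\ge\ip{P(Y)}{B-Y}-\tfrac12\|B-Y\|^2\ge W(B)-W(Y).
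\]
Concavity gives $W(Y)-W(Z)\le\ip{P(Z)}{Y-Z}$.
Since $d_i=(1-w_i)\|A^i-Y\|$, it follows that
\[
\varphi_i(A^i)+W(Y)-W(Z)\le\ip{P(Z)}{A^i-Z}-\tfrac14\|A^i-Y\|^2\le h_i .
\]
The last two displays together give~\eqref{eq:key}.

\paragraph{Step 2: Audits are cheap when curators agree.}
Apply the right inequality in~\eqref{eq:curv} at $Z$.
The linear terms cancel because $\sum_kw_k(A^k-Z)=0$.
Averaging over the coin therefore gives
\begin{equation}\label{eq:audit}
W(Z)-\E\nolimits_{\text{coin}}W(S)\le\rho\sum_kw_k\int_0^1\frac\kappa2u^2d_k^2\,du=\frac{D}{12}.
\end{equation}

\paragraph{Step 3: The weights pay for both.}
We have $h_k\le1$ and $d_k\le\sqrt2$.
Hence $|h_k|\le(\sqrt m+\frac12)d_k$ and $h_k^2\le(2m+\frac12)d_k^2$.
Also $\sum_kw_kh_k=-D/4$.
Using $e^x\le1+x+x^2$ for $x\le1$, and $\eta(2m+\frac12)=\frac18$, we obtain
\[
\log\sum_kw_ke^{\eta h_k}\le-\frac{\eta D}4+\eta^2\Bigl(2m+\frac12\Bigr)D=-\frac{\eta D}8 .
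\]
Let $v=\frac12(e_i+e_j)\in\mathcal W$.
If $w'$ denotes the weights after an ordinary round, then
\[
\KL(v\Vert w')\le\KL(v\Vert\tilde w)\le\KL(v\Vert w)-\eta\Bigl(\frac{h_i+h_j}2+\frac D8\Bigr).
\]
Initially $\KL(v\Vert w)=\log(N/2)$.
So the sum of the last parenthesis over ordinary rounds is at most $\eta^{-1}\log(N/2)$.
Whether a round is ordinary is independent of that round's $h$ and $D$.
Since $1-\rho\ge\frac12$,
\begin{equation}\label{eq:weights}
\E\sum_{t=1}^T\Bigl(\frac{h_{i,t}+h_{j,t}}2+\frac{D_t}8\Bigr)\le\frac{\log(N/2)}{\eta(1-\rho)}\le(32m+8)\log\frac N2 .
\end{equation}

\paragraph{Conclusion.}
Average~\eqref{eq:key} for $(i,B^i_t)$ and $(j,B^j_t)$, add~\eqref{eq:audit}, sum over $t$, and take expectations.
Differences in scores are $16\kappa^2$ times differences in fees, so the $\varphi$ terms contribute $8\kappa^2(R^i(B^i)+R^j(B^j))$.
Since $D_t/12\le D_t/8$, the remaining terms are bounded by~\eqref{eq:weights}.\qed

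\end{document}
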